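\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Norm}[1]{\Big\|#1\Big\|}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}

\title{Neural Network Compression without Error Accumulation:\\
Sharp Bounds from Soft Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning makes a trained network cheaper by removing connections, at some cost in accuracy. Yang, Wang, Ding and Yang bounded this cost in terms of the $\ell_q$-norms of the weights, $0<q\le 1$, when each neuron keeps $m$ inputs. Their bound is a sum with one term of order $m^{1/2-1/q}$ per layer. We show that the sum is unnecessary: for every Lipschitz activation and every depth, a single one of its terms bounds the error, with constant one. We then find the exact worst-case constant as $m\to\infty$, and show that it is the same at all depths. We also replace the product of $\ell_q$-norms by the product of $\ell_1$-norms, which can be exponentially smaller. On that scale the optimal rate changes from $m^{1/2-1/q}$ to $m^{-1/(2q)}$ as the depth grows, and we prove matching upper and lower bounds throughout the transition. A deterministic forward algorithm attains the non-asymptotic bounds without knowing $q$, and a data-free variant is accurate uniformly over the inputs.
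\end{abstract}

\section{Introduction}

Modern neural networks are expensive to store and evaluate, and much of this expense appears to be avoidable. Experiments have repeatedly found that most connections of a trained network can be removed with little effect on its predictions \citep{lecun,han,frankle}; see \citet{hoefler} for a survey. A theory of pruning should say how many connections must stay, and how the answer changes with the depth.

For one linear layer, this is a question of sparse approximation. Maurey's sampling argument \citep{pisier,jones,barron} approximates a convex combination of unit vectors by $m$ terms with error $m^{-1/2}$. If the coefficients have $\ell_q$-norm at most one, \citet{wang} obtain the error $2^{1/q-1/2}m^{1/2-1/q}$. \citet{yang} apply this result to each neuron of a deep network and add up the errors of the layers. Their main theorem, recalled in \eqref{eq:old}, is the result we improve.

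Other guarantees also pay for depth, including those based on noise stability \citep{arora}, coresets \citep{baykal} and path sampling \citep{bk}. For ReLU networks with $L$ hidden layers and unit path norm, \citet{ew} keep $m$ inputs per neuron above the first layer and obtain an error of order $L/\sqrt m$. \citet{koyuncu} studies how the error of magnitude pruning compounds when the weights are random. The closest work in technique is that of \citet{shamir}, who bounds sample complexity under operator and Frobenius norm constraints. He compresses hidden layers at random and tracks the squared error plus a small multiple of the squared norm, so that the sampling variances telescope. We use a potential of this kind as well. His compressed layers are dense, with widths governed by Frobenius norms. The $\ell_q$-norms of individual neurons do not control those norms, and his construction does not give the faster rates available for $q<1$.

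In this paper we determine how the pruning error depends on depth under soft sparsity. First, we remove the sum over layers from the bound of \citet{yang} and reduce its constant to one (Theorem~\ref{thm:main}). The case $q=1$ removes the factor $L$ from the bound of \citet{ew} for finite networks. Second, we prove that the worst-case normalized error is $(c_q+o(1))m^{1/2-1/q}$, with an explicit $c_q$, uniformly in the depth and the activation (Theorem~\ref{thm:exact}). Third, we find the optimal order of the error when the layers are measured in $\ell_1$-norm and soft sparsity enters only through the sparsity index (Theorem~\ref{thm:si}). Finally, we give a greedy and a data-free pruning algorithm with depth-free guarantees.

\section{Problem formulation}\label{sec:form}

Let $X=(x_1,\dots,x_p)$ and $Y$ be square-integrable, and let $f^*(x)=\E(Y\mid X=x)$. The pre-trained network $f_T$ has $L$ layers of widths $n_0=p,n_1,\dots,n_L=1$:
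\[
f_j^{(0)}=x_j,\qquad
g_i^{(k+1)}=b_i^{(k)}+\sum_{j=1}^{n_k}w_{ij}^{(k)}f_j^{(k)},\qquad
f_i^{(k+1)}=\sigma\big(g_i^{(k+1)}\big),\qquad
f_T=g_1^{(L)}.
\]
Here $0\le k<L$, and $\sigma$ is a non-constant function with smallest Lipschitz constant $\rho<\infty$. We call $g_i^{(k)}$ the linear part of the neuron $f_i^{(k)}$, and $w_i^{(k)}=(w_{ij}^{(k)})_j$ a row. We assume that no weight matrix is zero, since otherwise $f_T$ is constant.

A \emph{pruned network} $f_S$ with budgets $m_0,\dots,m_{L-1}\ge1$ has the same widths and activation. Each of its rows $\tilde w_i^{(k)}$ has at most $m_k$ nonzero entries, all within the support of $w_i^{(k)}$. The biases and the surviving weights may be changed. We ask how small $\norm{f_T-f_S}_2$ can be made. To prune only the last $S$ layers, one regards layer $L-S$ as the input, so it suffices to treat the case where all layers are pruned.

\textbf{Notation.} For a vector, $\norm{w}_q=(\sum_j|w_j|^q)^{1/q}$ and $\norm{w}_0$ is the size of its support. For a function, $\E_Xh$ is the mean of $h(X)$, $\norm{h}_2^2=\E_Xh^2$, and $\sd(h)=\norm{h-\E_Xh}_2$. The generalization error of $h$ is $\norm{h-f^*}_2^2$. From now on, $\E$ and $\mathbb P$ without a subscript refer to random choices made in pruning. Tildes mark quantities of the pruned network. Table~\ref{tab:notation} defines the layerwise quantities, for any exponents $q_k\in(0,1]$.

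\begin{table}[ht]
\centering
\caption{Layerwise quantities, for $0\le k<L$.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$t_k=\max_i\norm{w_i^{(k)}}_{q_k}$ & Largest row norm\\
$\epsilon_k=m_k^{1/2-1/q_k}$ & One-layer approximation rate\\
$\eta_k=\max_{l\le k}\epsilon_l^2$, with $\eta_{-1}=0$ & Worst squared rate up to layer $k$\\
$B_k=\rho^{L-1-k}t_{L-1}\cdots t_k\max_j\sd(f_j^{(k)})$ & Scale of layer $k$ as seen from the output\\
$B_k'=\rho^{L-1-k}t_{L-1}\cdots t_k\max_j\norm{f_j^{(k)}}_2$ & Uncentered scale, so that $B_k'\ge B_k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Sharp characterization of compressibility using the $\ell_q$-norm}\label{sec:thm}

Theorem 1 of \citet{yang} gives a sparsified network such that, for square-integrable $f$ and an unspecified constant $C$,
\begin{equation}\label{eq:old}
\norm{f-f_S}_2\le\norm{f-f_T}_2+C\sum_{k=0}^{L-1}\epsilon_kB_k'.
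\end{equation}

This charges each layer for its own worst case, but the layers cannot all be hard to prune. Suppose that $\rho=t_k=1$ and that $g=\sum_jw_jf_j$ is a convex combination. Sampling $m$ terms and correcting the mean gives the expected squared error $m^{-1}[\sum_jw_j\sd(f_j)^2-\sd(g)^2]$. The bracket is the variance that the signal loses at this neuron, and no later layer can restore it. For $q<1$ there is a second effect. A row with many small entries has $\ell_1$-norm below its $\ell_q$-norm, so it contracts the errors it inherits.

To use both effects, we prune from the input towards the output. Each original linear part is approximated by the \emph{already pruned} neurons below it.

\begin{theorem}[Depth-free error bound]\label{thm:main}
For any budgets $m_k\ge1$ and exponents $0<q_k\le1$, there is a pruned network $f_S$ such that, for every square-integrable $f$,
\begin{equation}\label{eq:main}
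\norm{f-f_S}_2\le\norm{f-f_T}_2+\Big[\sum_{k=0}^{L-1}(\eta_k-\eta_{k-1})B_k^2\Big]^{1/2}.
\end{equation}
The last term is at most $B_0\max_k\epsilon_k$, and also at most $(\sum_k\epsilon_k^2B_k^2)^{1/2}$.
\end{theorem}

All proofs are in the appendices.

\begin{remark}
A layer contributes to \eqref{eq:main} only if its rate is worse than that of every earlier layer. If $\epsilon_k\le\epsilon_0$ for all $k$, the bound for pruning the whole network is $\epsilon_0B_0$. This is no more than the single term $k=0$ of \eqref{eq:old} with $C=1$.
\end{remark}

\begin{remark}\label{rem:bias}
\citet{yang} treat a bias as the weight of a constant neuron, so it counts towards both $t_k$ and $m_k$. We count it in neither. To include it in the budget, apply our results with $m_k-1$. If $\sigma(0)=0$, as for ReLU and tanh, and all $\epsilon_k$ are equal, this change is not needed: under their convention, the sum in \eqref{eq:old} can be replaced by its largest term, with $C=1$.
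\end{remark}

With equal budgets, the product of norms can be reduced further to a norm over paths.

\begin{corollary}[Homogeneous pruning]\label{cor:path}
Let $m_k=m$ and $q_k=q$ for all $k$, and define
\[
P_q=\rho^{L-1}\Big(\sum_{j_0,\dots,j_{L-1}}
\big|w^{(L-1)}_{1,j_{L-1}}\cdots w^{(0)}_{j_1,j_0}\big|^q\sd(x_{j_0})^q\Big)^{1/q}.
\]
Some pruned network satisfies $\norm{f_T-f_S}_2\le P_q\,m^{1/2-1/q}\le B_0\,m^{1/2-1/q}$.
\end{corollary}

We next ask for the best possible constant. For $m_k=m$ and $q_k=q$, let
\[
\cE_L(m,q)=\sup\ \inf_{f_S}\ \norm{f_T-f_S}_2/B_0,
\]
where the supremum is over all widths, all $L$-layer networks with activation $\sigma$, and all input distributions with $B_0>0$. Define $c_1=1$ and, for $q<1$,
\begin{equation}\label{eq:cq}
c_q=\max_{0\le u\le1}u^{1/q-1}\sqrt{1-u}
=\sqrt{\frac{q}{2-q}}\,\Big(\frac{2-2q}{2-q}\Big)^{1/q-1}.
\end{equation}

\begin{theorem}[Exact asymptotic constant]\label{thm:exact}
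For every $0<q\le1$,
\[
\lim_{m\to\infty}\ \sup_{L\ge1}\ \sup_{\sigma}\ \big|m^{1/q-1/2}\,\cE_L(m,q)-c_q\big|=0.
\]
Moreover, $1/(1+\sqrt m)\le\cE_L(m,1)\le1/\sqrt m$ for all $m$, $L$ and $\sigma$. Both statements remain true if $f_S$ may place its $m$ weights per row outside the original support.
\end{theorem}

\begin{remark}
To first order, a network of any depth is therefore exactly as hard to prune as one linear unit. For example, $c_{1/2}=2/\sqrt{27}\approx0.38$, while the one-layer constant of \citet{wang} at $q=1/2$ is $2^{3/2}\approx2.83$.
\end{remark}

The scale $B_0$ contains $L$ factors $t_k$, although a layer amplifies errors only by its $\ell_1$-norm. The gap between the two norms is measured by the sparsity index $\mathrm{SI}_q(w)=\norm{w}_1/\norm{w}_q$ of \citet{yang}. Suppose that, for some $s_k>0$ and $\kappa\ge1$,
\begin{equation}\label{eq:class}
\norm{w_i^{(k)}}_1\le s_k,\qquad\norm{w_i^{(k)}}_q\le\kappa s_k\qquad\text{for all }i,k.
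\end{equation}
The second condition follows from the first if each nonzero row has sparsity index at least $1/\kappa$. On this class, \eqref{eq:old} can carry a factor $\kappa^L$. The next result removes that factor and gives the true dependence on depth.

\begin{theorem}[Optimal rate under a sparsity index condition]\label{thm:si}
Let $m_k=m$ for all $k$, let $D=\rho^{L-1}s_{L-1}\cdots s_0\max_j\sd(x_j)$, and put
\[
\Delta=\min\big\{\sqrt L\,\kappa\,m^{1/2-1/q},\ \ \sqrt\kappa\,m^{-1/(2q)},\ \ m^{-1/2}\big\}.
\]
\begin{enumerate}
\item[(a)] Every network satisfying \eqref{eq:class} has a pruned network with $\norm{f_T-f_S}_2\le D\Delta$.
\item[(b)] For all $L,m\ge1$, $0<q\le1$ and $\kappa>1$, there are a ReLU network satisfying \eqref{eq:class} and a bounded input distribution, with $s_k=D=1$, such that every pruned network has
\[
\norm{f_T-f_S}_2\ge\frac14\Big(\frac{1-\kappa^{-q}}2\Big)^{1/q}\Delta.
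\]
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $q<1$ and $\kappa>1$. The worst-case error grows like $\sqrt L$ until $L$ is of order $m^{1/q-1}$, and then stays at order $m^{-1/(2q)}$. Hence the best exponent of $m$ that holds at all depths is $1/2-1/q$ for $\kappa=1$, but $-1/(2q)$ for every $\kappa>1$. Both are better than Maurey's exponent $-1/2$.
\end{remark}

\begin{example}
Take a ReLU network with standardized inputs, whose rows have $\ell_1$-norm one and $\ell_{1/2}$-norm four. With $q=1/2$, the bound \eqref{eq:old} contains the term $C4^Lm^{-3/2}$. With $q=1$, it can be as large as $CL/\sqrt m$. Theorem~\ref{thm:si} gives $\min\{4\sqrt L\,m^{-3/2},\,2/m\}$. Thus $200$ inputs per neuron ensure an error of at most $0.01$, whatever the depth and the widths.
\end{example}

\textbf{Extension to classification learning.} For $Y\in\{0,1\}$, the rule that predicts $1$ when $f_S>1/2$ has excess error probability at most $2\norm{f_S-f^*}_2$ \citep[Theorem 2.2]{devroye}. In the setting of Corollary~\ref{cor:path}, this is at most $2\norm{f_T-f^*}_2+2P_qm^{1/2-1/q}$.

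\section{Forward pruning algorithms}\label{sec:alg}

\subsection{Overview of the procedure}

Our procedure keeps the large entries of each row and resamples the small ones. The threshold comes from the resampling method of \citet{fc}; see \citet{ww} for such sparsification in numerical linear algebra.

Let $w$ be a row with budget $m$. If $\norm{w}_0\le m$, set $\tilde w=w$. Otherwise, by continuity, there is $\theta>0$ with $\sum_j\min\{1,|w_j|/\theta\}=m$. Define the head and the tail by
\[
\cH=\{j:|w_j|\ge\theta\},\qquad\cT=\{j:0<|w_j|<\theta\}.
\]
Let $r=m-|\cH|$ and $\tau=\sum_{j\in\cT}|w_j|$. The equation for $\theta$ says that $\tau=r\theta$. Since $|\cH|\le m<\norm{w}_0$, the tail is nonempty and $r\ge1$. Given $J_1,\dots,J_r\in\cT$, set
\begin{equation}\label{eq:rule}
\tilde w_j=w_j\quad(j\in\cH),\qquad
\tilde w_j=\theta\sign(w_j)\,\#\{l:J_l=j\}\quad(j\notin\cH).
\end{equation}
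Then $\norm{\tilde w}_0\le m$ and $\norm{\tilde w}_1=\norm{w}_1$. In \emph{threshold sampling}, the $J_l$ are independent with $\mathbb P(J_l=j)=|w_j|/\tau$, so $\E\tilde w=w$. Algorithm~\ref{alg:main} uses \eqref{eq:rule} with deterministic indices.

\begin{algorithm}[ht]
\caption{Forward pruning}\label{alg:main}
\begin{algorithmic}[1]
\Require Network $f_T$, budgets $m_k$, input distribution
\State Set $\tilde f_j^{(0)}=x_j$
\For{$k=0,\dots,L-1$ and $i=1,\dots,n_{k+1}$}
\State Form $\tilde w_i^{(k)}$ by \eqref{eq:rule}, using the greedy strategy below
\State Choose the bias so that $\E_X\tilde g_i^{(k+1)}=\E_Xg_i^{(k+1)}$, and set $\tilde f_i^{(k+1)}=\sigma(\tilde g_i^{(k+1)})$
\EndFor
\Ensure The least squares fit $f_S=\alpha_0+\alpha_1\tilde g_1^{(L)}$ to $f_T$
\end{algorithmic}
\end{algorithm}

\subsection{Pruning strategies for each neuron}

\textbf{Greedy pruning.} We derandomize the sampling in the manner of \citet{jones}. Let $g$ be the original linear part and $\tilde f_j$ the pruned neurons below it. Put
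\[
z_j=\sign(w_j)(\tilde f_j-\E_X\tilde f_j),\qquad
\bar z=\sum_{j\in\cT}\frac{|w_j|}{\tau}z_j,\qquad
R_0=g-\E_Xg-\sum_j|w_j|z_j.
\]
For $l=1,\dots,r$, choose $J_l\in\cT$ to minimize the norm of $R_l=R_{l-1}-\theta(z_{J_l}-\bar z)$.

The proofs show that Algorithm~\ref{alg:main} attains the bounds of Theorems~\ref{thm:main} and~\ref{thm:si}(a). It does not use the exponents, so it attains these bounds for all exponents at once. For an empirical distribution on $N$ points, it takes $O(m_kn_kN)$ arithmetic operations per neuron after sorting the row.

\textbf{Data-free pruning.} Alternatively, apply threshold sampling independently to all rows. Set the biases so that $\tilde g_i^{(k)}(0)=g_i^{(k)}(0)$ for every neuron, and return $f_S=\tilde g_1^{(L)}$.

\begin{theorem}\label{thm:free}
Let $m_k=m\ge2$, $q_k=q$, $\epsilon=m^{1/2-1/q}$ and $A=\rho^{L-1}t_{L-1}\cdots t_0$. For each $x\in[-1,1]^p$ and $y>0$, data-free pruning satisfies
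\[
\mathbb P\big(|f_S(x)-f_T(x)|>24A\epsilon y\big)\le2e^{-y^2}.
\]
For $0<\delta<1$, with probability at least $1-\delta$,
\[
\sup_{x\in[-1,1]^p}|f_S(x)-f_T(x)|\le A\epsilon\Big(2+24\sqrt{p\log(2/\epsilon)+\log(2/\delta)}\Big).
\]
\end{theorem}

\section{Conclusion}

Relative to the $\ell_q$-norms of the weights, pruning errors need not accumulate over layers, and the worst-case error has the same leading constant at every depth. Relative to the $\ell_1$-norms, errors accumulate like $\sqrt L$ and then saturate at a level set by the sparsity index.

Several questions remain. First, unlike Theorem~\ref{thm:exact}, the lower bound in Theorem~\ref{thm:si} uses the fact that pruning creates no new connections. Rewiring may do better on that class. Second, our results control the number of inputs per neuron, and not the number of neurons. Third, the greedy guarantee refers to the distribution given to the algorithm. We have not studied its out-of-sample error, and we report no experiments.

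\section*{Appendices}
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Normalization.} The argument allows each neuron to have its own $1$-Lipschitz activation. Put $a_k=\rho^kt_0\cdots t_{k-1}$, with $a_0=1$. Divide $f_j^{(k)}$ by $a_k$ and $g_i^{(k+1)}$ by $a_kt_k$. The rows become $w_i^{(k)}/t_k$, and the activation becomes $z\mapsto\sigma(a_kt_kz)/a_{k+1}$, which is $1$-Lipschitz. The output and all $B_k$ are divided by the same number. The algorithms commute with this rescaling, so we may assume $\rho=t_k=1$.

\textbf{One row.} Fix $w$ with $\norm{w}_1\le1$ and $\norm{w}_0>m$, and let $\tilde w$ be obtained by threshold sampling. We absorb the sign of $w_j$ into the vectors it multiplies, so that $w_j\ge0$. Put
\[
\beta=1-\sum_{j\in\cH}w_j\ge\tau,\qquad
\omega_j=w_j\quad(j\in\cH),\qquad\omega_j=\beta w_j/\tau\quad(j\notin\cH).
\]
Then $\omega$ is a probability vector and $\omega_j\ge w_j$. For vectors $z_j$ in a Hilbert space and $J=J_1$, write
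$V(z)=\E\norm{z_J-\E z_J}^2=\E\norm{z_J}^2-\norm{\E z_J}^2$. Independence gives
\begin{equation}\label{eq:var}
\E\Norm{\sum_j(\tilde w_j-w_j)z_j}^2=r\theta^2V(z)=\theta\tau V(z).
\end{equation}
We have $\norm{\sum_jw_jz_j}\le\sum_{j\in\cH}w_j\norm{z_j}+\beta\norm{\E z_J}$, and the coefficients on the right sum to one. Squaring, applying Jensen's inequality and adding $\beta V(z)$ yields
\begin{equation}\label{eq:jensen}
\Norm{\sum_jw_jz_j}^2+\beta V(z)\le\sum_j\omega_j\norm{z_j}^2.
\end{equation}
Since $\min\{1,x\}\le x^q$ for $x\geq0$, the equation for $\theta$ implies
\begin{equation}\label{eq:theta}
\theta\le\norm{w}_q\,m^{-1/q}\qquad(0<q\le1).
\end{equation}
If $\norm{w}_q\le1$, then $\beta\ge1-\sum_{\cH}w_j^q\ge\sum_{\cT}w_j^q\ge\theta^{q-1}\tau$. In that case \eqref{eq:theta} gives
\begin{equation}\label{eq:slack}
\tau\le m^{1-1/q}\beta,\qquad\theta\tau\le m^{1-2/q}\beta.
\end{equation}

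\begin{lemma}[Sparse approximation from perturbed inputs]\label{lem:one}
Let $0<\eta\le1$ and $\norm{w}_1\le1$. Suppose that either $\norm{w}_0\le m$ or $\theta\tau\le\eta\beta$. For any vectors $h_j,\tilde h_j$ in a Hilbert space, threshold sampling satisfies
\begin{equation}\label{eq:one}
(1-\eta)\,\E\Norm{\sum_j\tilde w_j\tilde h_j-\sum_jw_jh_j}^2+\eta\Norm{\sum_jw_jh_j}^2
\le\max_j\big\{(1-\eta)\norm{\tilde h_j-h_j}^2+\eta\norm{h_j}^2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
In the direct sum of two copies of the space, let $u_j=(\sqrt{1-\eta}\,(\tilde h_j-h_j),\sqrt\eta\,h_j)$. The right side of \eqref{eq:one} is $\max_j\norm{u_j}^2$. Since $\E\tilde w=w$, the left side equals
\begin{equation}\label{eq:split}
\Norm{\sum_jw_ju_j}^2+(1-\eta)\,\E\Norm{\sum_j(\tilde w_j-w_j)\tilde h_j}^2.
\end{equation}
If $\norm{w}_0\le m$, the second term vanishes and the triangle inequality suffices. Otherwise, use the identity
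\begin{equation}\label{eq:cs}
(1-\eta)\norm{a}^2+\eta\norm{b}^2-\eta(1-\eta)\norm{a+b}^2=\norm{(1-\eta)a-\eta b}^2\ge0.
\end{equation}
Taking $a$ and $b$ to be the deviations of $\tilde h_J-h_J$ and $h_J$ from their means gives $\eta(1-\eta)V(\tilde h)\le V(u)$. By \eqref{eq:var} and the hypothesis, the second term of \eqref{eq:split} is at most $\beta V(u)$. Now apply \eqref{eq:jensen} to the $u_j$.
\end{proof}

Call an outcome of $\tilde w$ \emph{good} if the squared error inside the expectation in \eqref{eq:one} is at most its mean. A good outcome always exists. When $h_j$ and $\tilde h_j$ are the centered original and pruned neurons, the greedy strategy finds one. Indeed, averaging over the choice at step $l$ gives $\norm{R_l}_2^2\le\norm{R_{l-1}}_2^2+\theta^2V(z)$. Hence $\norm{R_r}_2^2\le\norm{R_0}_2^2+\theta\tau V(z)$. The left side is the squared error of the greedy row, because $r\theta=\tau$. The right side is the mean squared error of threshold sampling, by \eqref{eq:var}.

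\textbf{Induction over layers.} For $0\le\eta\le1$, define
\[
\Phi_\eta(\tilde h,h)=(1-\eta)\norm{\tilde h-h}_2^2+\eta\sd(h)^2.
\]
Applying a $1$-Lipschitz function $\phi$ to both arguments does not increase $\Phi_\eta$, because $\sd(\phi(h))\le\norm{\phi(h)-\phi(\E_Xh)}_2\le\sd(h)$.

Let $M_k=\sum_{l\le k}(\eta_l-\eta_{l-1})B_l^2$ and $M_{-1}=0$. Suppose that $\Phi_{\eta_{k-1}}(\tilde f_j^{(k)},f_j^{(k)})\le M_{k-1}$ for all $j$. This holds for $k=0$. Since $\eta_k\ge\eta_{k-1}$ and $\sd(f_j^{(k)})\le B_k$,
\[
\Phi_{\eta_k}(\tilde f_j^{(k)},f_j^{(k)})\le M_{k-1}+(\eta_k-\eta_{k-1})B_k^2=M_k.
\]
By \eqref{eq:slack}, Lemma~\ref{lem:one} applies to every row $w_i^{(k)}$ with $\eta=\eta_k$. Use it with the centered versions of $f_j^{(k)}$ and $\tilde f_j^{(k)}$, noting that centering does not increase their distance. Take a good outcome, and choose the bias to match the means of the linear parts. This gives
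\[
\Phi_{\eta_k}(\tilde g_i^{(k+1)},g_i^{(k+1)})\le M_k.
\]
The activation preserves this bound, which completes the induction step.

At the output, $\Phi_{\eta_{L-1}}$ is a convex combination of $\norm{\tilde g_1^{(L)}-f_T}_2^2$ and $\sd(f_T)^2$. One of these is therefore at most $M_{L-1}$. The final least squares fit is at least as accurate as both $\tilde g_1^{(L)}$ and the constant $\E_Xf_T$, and it only rescales the last row and changes its bias. So $\norm{f_T-f_S}_2^2\le M_{L-1}$, and \eqref{eq:main} follows from the triangle inequality. The two simpler bounds follow from $B_{k+1}\le B_k$ and $\eta_k-\eta_{k-1}\le\epsilon_k^2$, respectively. \qed

\begin{proof}[Proof of Remark~\ref{rem:bias}]
Let $\eta$ be the common value of $\epsilon_k^2$. Run the same argument without centering or bias correction, and with $\norm{h}_2$ in place of $\sd(h)$ in $\Phi_\eta$. Activations vanishing at zero do not increase this potential. The inputs and the constant neurons have no error, so their potential is at most $\eta\max_k(B_k')^2$. Lemma~\ref{lem:one} passes this bound to all other neurons. Return the better of $\tilde g_1^{(L)}$ and zero.
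\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
Define $F_j^{(0)}=\sd(x_j)$, $U_i^{(k+1)}=\norm{(w_{ij}^{(k)}F_j^{(k)})_j}_q$ and $F_i^{(k+1)}=\rho U_i^{(k+1)}$. Expanding the recursion gives $U_1^{(L)}=P_q\le B_0$. A neuron with $F_j^{(k)}=0$ is almost surely constant, and we absorb it into the next biases. If $P_q=0$, there is nothing left to prove. Otherwise, divide each remaining neuron by its $F$ and each linear part by its $U$. The inputs then have standard deviation one, the rows have $\ell_q$-norm one, and the activations $z\mapsto\sigma(Uz)/F$ are $1$-Lipschitz. Apply the argument above and undo the scaling.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

For $q=1$, the upper bound is Theorem~\ref{thm:main}. For $q<1$, we use a sampling rule that does not spend its budget on repeated indices.

\begin{lemma}\label{lem:sharp}
Fix $0<q<1$. For all large $m$ there is $\eta=(c_q^2+o(1))m^{1-2/q}$, depending only on $m$ and $q$, with the following property. If $\norm{w}_q\le1$, there is a random $\tilde w$ supported within the support of $w$, with $\norm{\tilde w}_0\le m$ and $\E\tilde w=w$, such that for all vectors $z_j$ in a Hilbert space,
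\[
\E\Norm{\sum_j(\tilde w_j-w_j)z_j}^2\le\eta\,(1-\norm{w}_1)\max_j\norm{z_j}^2.
\]
\end{lemma}

\begin{proof}
We may assume $\norm{w}_0>m$ and $\max_j\norm{z_j}=1$. Put $d=\lceil m^{2/3}\rceil$ and $\nu=m-2d$, with $m$ large enough that $d\ge2$ and $\nu\ge1$. Keep the $d$ entries of $w$ that are largest in magnitude. Let $v$ consist of the remaining nonzero entries, and put $b=\norm{v}_q^q\le1$. The kept entries have $\ell_1$-norm at most $1-b$. Also $|v_j|\le d^{-1/q}$, so $\norm{v}_1\le b\,d^{1-1/q}$. Thus
\begin{equation}\label{eq:gap}
1-\norm{w}_1\ge b\,(1-d^{1-1/q}).
\end{equation}

Choose $\vartheta>0$ so that the numbers $\pi_j=\min\{1,|v_j|/\vartheta\}$ sum to $\nu$. Select each index independently with probability $\pi_j$, and give a selected index the weight $v_j/\pi_j$. This is unbiased, and the resulting combination of the $z_j$ has variance at most
\[
\vartheta^2\sum_j\pi_j(1-\pi_j)=\vartheta^2\nu(1-u),\qquad u=\nu^{-1}\sum_j\pi_j^2\in(0,1].
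\]
Jensen's inequality for the convex function $x^{q-1}$, with probabilities $\pi_j/\nu$, gives
$b\ge\vartheta^q\sum_j\pi_j^q\ge\vartheta^q\nu u^{q-1}$. Hence $\vartheta^2\le(b/\nu)^{2/q}u^{2/q-2}$. By \eqref{eq:cq}, the variance is at most $c_q^2b^{2/q}\nu^{1-2/q}$.

It remains to enforce the budget. Let $K$ be the number of selected indices. If $K\le\nu+d$, the whole row has at most $m$ nonzero entries. If $K>\nu+d$, consider the $K'$ selected indices with $\pi_j<1$. At most $\nu$ indices have $\pi_j=1$, so $K'\ge1$. Keep one of these $K'$ indices uniformly at random, multiply its weight by $K'$, and drop the others. The row now has at most $d+\nu+1\le m$ nonzero entries.

This correction is conditionally unbiased. The weights involved have magnitude $\vartheta$, so it adds at most $\vartheta^2\E[K^2\mathbf 1_{K>\nu+d}]$ to the variance. The $l$-th factorial moment of $K$ is at most $\nu^l$, so $\E K^4\le15m^4$. Bernstein's inequality gives $\mathbb P(K>\nu+d)\le e^{-d^2/(2m)}$. By the Cauchy--Schwarz inequality, the added variance is at most $4m^2e^{-m^{1/3}/4}(b/\nu)^{2/q}$. Using $b^{2/q}\le b$ and \eqref{eq:gap}, we can take
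\[
\eta=\frac{c_q^2+4m^2e^{-m^{1/3}/4}}{1-d^{1-1/q}}\;\nu^{1-2/q}.\qedhere
\]
\end{proof}

\textbf{Upper bound.} Take $m$ so large that $\eta\le1$. Let $u_j$ be as in Lemma~\ref{lem:one}, and put $M=\max_j\norm{u_j}^2$. By \eqref{eq:cs}, $\eta(1-\eta)\norm{\tilde h_j}^2\le M$. For the rule of Lemma~\ref{lem:sharp}, the quantity \eqref{eq:split} is therefore at most
\[
\norm{w}_1^2M+(1-\norm{w}_1)M\le M.
\]
So \eqref{eq:one} holds for this rule. The induction of Appendix~\ref{app:main}, with $\eta_k=\eta$ for all $k\ge0$, gives $\cE_L(m,q)^2\le\eta$ for all $L$ and $\sigma$.

\textbf{Lower bound.} Take $n>m$ inputs and one neuron in each later layer. Give the first neuron the weights $n^{-1/q}$ and each later neuron the weight one, so that all $t_k=1$. Let $z_0$ be a point where $\sigma$ is differentiable. Choose the biases so that, at $x=0$, all hidden linear parts equal $z_0$ and the output is zero. Then $f_T(x)=\psi(n^{-1/q}\sum_jx_j)$, where $\psi$ is Lipschitz, $\psi(0)=0$ and $\psi'(0)=\sigma'(z_0)^{L-1}$.

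Let $Z_0,\dots,Z_n$ be independent standard Gaussians. For $\zeta>0$, set
\[
a=\frac1{1+\sqrt m},\qquad G_j=\sqrt a\,Z_0+\sqrt{1-a}\,Z_j,\qquad x_j=\zeta G_j.
\]
Then $B_0=\rho^{L-1}\zeta$. Any network of these widths with at most $m$ weights per row is a function of at most $m$ of the $G_j$. As $\zeta\to0$, dominated convergence gives $f_T/\zeta\to\psi'(0)n^{-1/q}\sum_jG_j$ in $L_2$. A Lipschitz function is the integral of its derivative, so $|\sigma'(z_0)|$ can be taken arbitrarily close to $\rho$. By exchangeability,
\[
\cE_L(m,q)^2\ge n^{-2/q}\operatorname{Var}\Big(\sum_{j=1}^nG_j\,\Big|\,G_1,\dots,G_m\Big).
\]
The conditional variance of $Z_0$ is $(1-a)/(1-a+ma)$. The conditional variance of the sum is thus
\[
(n-m)(1-a)+\frac{(n-m)^2a(1-a)}{1-a+ma}=\frac{(n-m)(n+\sqrt m)}{(1+\sqrt m)^2}.
\]
Writing $u=m/n$, we obtain
\[
\cE_L(m,q)\ge\frac{m^{1-1/q}}{1+\sqrt m}\;u^{1/q-1}\sqrt{1-u}.
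\]
For $q=1$, let $n\to\infty$. For $q<1$, take $n=\lceil m(2-q)/(2-2q)\rceil$, so that $u$ tends to the maximizer in \eqref{eq:cq}. Neither the upper nor the lower bound depends on $L$ or $\sigma$, and the lower bound used no restriction on the support. \qed

\section{Proof of Theorem~\ref{thm:si}}

Put $\gamma=\min\{1,\kappa m^{1-1/q}\}$, so that $\Delta^2=(\gamma/m)\min\{1,L\gamma\}$.

\textbf{Part (a).} Normalize as in Appendix~\ref{app:main}, with $s_k$ in place of $t_k$. Then $\max_j\sd(x_j)=D$, and every row has $\norm{w}_1\le1$ and $\norm{w}_q\le\kappa$. For a row with $\norm{w}_0>m$, applying \eqref{eq:theta} with the exponents $1$ and $q$ gives $\theta\le\gamma/m$. Hence $\tau=r\theta\le\gamma$.

Run Algorithm~\ref{alg:main}. Since $\tau\le\beta$, Lemma~\ref{lem:one} applies with $\eta=\gamma/m$. The induction of Appendix~\ref{app:main} gives $\norm{f_T-f_S}_2^2\le D^2\gamma/m$.

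For the other bound, \eqref{eq:rule} preserves $\ell_1$-norms, so every pruned neuron has standard deviation at most $D$. By unbiasedness and \eqref{eq:var}, a good outcome satisfies
\[
\norm{\tilde g_i^{(k+1)}-g_i^{(k+1)}}_2^2\le\max_j\norm{\tilde f_j^{(k)}-f_j^{(k)}}_2^2+D^2\gamma^2/m.
\]
Neither the activations nor the final fit increase the error. The same network therefore has $\norm{f_T-f_S}_2^2\le LD^2\gamma^2/m$.

\textbf{Part (b).} Let $a=((1-\kappa^{-q})/2)^{1/q}$ and $\lambda=a\gamma\le1/2$. Take independent inputs $x_{k,j}$, for $1\le k\le L$ and $1\le j\le2m$, each uniform on $\{0,2\}$. Layer $k$ contains an accumulator
\[
y_k=(1-\lambda)y_{k-1}+\frac{\lambda}{2m}\sum_{j=1}^{2m}x_{k,j},
\]
where the first term is absent for $k=1$. It also contains a copy of each $x_{l,j}$ with $l>k$, connected with weight one to its copy in the layer below and to no other neuron of that layer. All values are nonnegative, so ReLU acts as the identity. Every row has $\ell_1$-norm at most one, and
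\[
\norm{w}_q^q\le1+\lambda^q(2m)^{1-q}\le1+2^{-q}(\kappa^q-1)\le\kappa^q.
\]
Thus \eqref{eq:class} holds with $s_k=D=1$.

The output $f_T=y_L$ is linear, with coefficient $(1-\lambda)^{L-k}\lambda/(2m)$ on $x_{k,j}$. The only path from $x_{k,j}$ to the output uses its own edge into $y_k$. Every pruned network therefore omits at least $m$ inputs from each of the $L$ groups. The inputs are independent with unit variance, so conditioning on the others gives
\[
\norm{f_T-f_S}_2^2\ge\frac{\lambda^2}{4m}\sum_{l=0}^{L-1}(1-\lambda)^{2l}
\ge\frac{\lambda}{8m}\big(1-e^{-2L\lambda}\big)
\ge\frac{\lambda}{16m}\min\{1,L\lambda\}\ge\frac{a^2}{16}\Delta^2.
\]
This proves the claim. \qed

\section{Proof of Theorem~\ref{thm:free}}

Normalize so that $\rho=t_k=1$, fix $x\in[-1,1]^p$, and put $\eta=\epsilon^2\le1/2$. For a neuron or a linear part, let $h$ be its value at $x$ minus its value at $0$. Let $\tilde h$ be the same quantity in the pruned network. The two networks agree at $0$, so $s=\tilde h-h$ is the error at $x$. All rows of both networks have $\ell_1$-norm at most one, so $|h|,|\tilde h|\le1$.

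For $0<\lambda\le m^{1/q}/36$, define
\[
c=9\lambda^2\eta,\qquad\Psi=\cosh(\lambda s)\exp(c\tilde h^2).
\]
Then $c\le\lambda/4$ and $c\le9\lambda^2/2$. At the inputs $\Psi\le e^c$, and activations do not increase $\Psi$. We show that linear parts do not increase the largest expectation of $\Psi$ in a layer.

Condition on the lower layers, and consider a row with $\norm{w}_0>m$. Absorb its signs as before. Put
\[
\bar h=\sum_jw_j\tilde h_j,\qquad\bar s=\sum_jw_js_j,\qquad\xi=\sum_j(\tilde w_j-w_j)\tilde h_j.
\]
For the linear part, $\tilde h=\bar h+\xi$ and $s=\bar s+\xi$. Therefore
\[
\Psi=\frac12\sum_\pm\exp(\pm\lambda\bar s+c\bar h^2)\exp(Q_\pm),\qquad
Q_\pm=\pm\lambda\xi+c\xi(2\bar h+\xi).
\]
Let $v=\E\xi^2$. By \eqref{eq:var} and \eqref{eq:slack}, $v\le\eta\beta V$, where $V=V((\tilde h_j)_j)$. We have $\E Q_\pm=cv$. Also $|2\bar h+\xi|=|\bar h+\tilde h|\le2$, so $|Q_\pm|\le3\lambda|\xi|/2$.

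For real $z$, we have $e^z\le z+2\cosh z-1\le z+\cosh(\sqrt2z)$. The variable $3\lambda\xi/\sqrt2$ is a sum of independent centered terms, each bounded by $3\sqrt2\lambda\theta\le1$, using \eqref{eq:theta}. Applying $e^z\le1+z+z^2$ to each of these terms gives
\[
\E e^{Q_\pm}\le cv+\E\cosh(3\lambda\xi/\sqrt2)\le cv+e^{9\lambda^2v/2}\le e^{9\lambda^2v}\le e^{c\beta V}.
\]
By \eqref{eq:jensen}, $\bar h^2+\beta V\le\sum_j\omega_j\tilde h_j^2$. Moreover, $|\bar s|\le\sum_j\omega_j|s_j|$. Convexity of $\log\cosh$ and of the exponential now bounds the conditional expectation:
\[
\E\Psi\le\exp\Big(\sum_j\omega_j\log\Psi_j\Big)\le\sum_j\omega_j\Psi_j.
\]
For an unchanged row, the same holds with any fixed probability vector $\omega\ge|w|$. Since $\omega$ is not random, induction gives $\E\Psi\le e^c$ at the output.

If $y\le\sqrt m/12$, take $\lambda=y/(3\epsilon)$, which lies in the permitted range. Markov's inequality gives
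\[
\mathbb P(|s|>6\epsilon y)\le2e^{c-6\lambda\epsilon y}=2e^{-y^2}.
\]
For larger $y$ we use a deterministic bound. Separating the head and the tail of a row gives $|s|\le(1-\beta)\max_j|s_j|+2\tau$, and an unchanged row gives $|s|\le\max_j|s_j|$. By \eqref{eq:slack} and induction, $|s|\le2m^{1-1/q}=2\epsilon\sqrt m$ everywhere. This is less than $24\epsilon y$ when $y>\sqrt m/12$, which proves the first claim.

Both normalized networks are $1$-Lipschitz for the $\ell_\infty$-norm. The cube has an $\epsilon$-net in that norm with at most $(2/\epsilon)^p$ points. A union bound over this net proves the second claim. \qed

\end{document}
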